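\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}

\title{\LARGE\bf Differential Flatness of Aerial Manipulators through Zero Thrust: One Flat Output for Each Compact Set of Nondegenerate Jets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rigid multi-rotor with parallel thrust axes and a fully actuated $k$-link arm is differentially flat, but its standard flat outputs fail at zero thrust and at certain attitudes. We determine exactly where this system is flat. Call the jet of a motion degenerate if, to infinite order, the thrust vanishes and the thrust axis stays perpendicular to a nonzero vector that is constant (momentum model) or affine in time (position model). For every $k\ge0$, a compact set of jets is covered by a single flat output if and only if it contains no degenerate jet. The set may contain all attitudes, thrust reversals, and tumbling free fall at once. The output depends on the set, and its existence is proved nonconstructively. We also give closed-form outputs that need no compactness and are regular at thrust zeros up to any prescribed order. They cover upright attitudes for every $k$, and all attitudes when two joint angles are real-valued.
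\end{abstract}

\section{INTRODUCTION}

Mounting a robot arm on a multi-rotor yields a vehicle that can reach and handle distant objects. Its dynamics are underactuated and strongly coupled, so motion planning often relies on \emph{differential flatness} \cite{FLMR,Mellinger}: the motions are parametrized by freely chosen curves, the flat outputs. Wei, H{\aa}rderup and Burdick \cite{Wei} proved that the center-of-mass (CoM) momentum, the yaw angle, and the joint angles are flat outputs for an arbitrary arm. Their parametrization is singular when $T\cos\phi\cos\theta=0$, where $T$ is the thrust and $\phi,\theta$ are roll and pitch. Flips, ballistic arcs, and thrust reversals all meet this set.

We show that these singularities can be removed together, except on a set of infinite codimension where no flat output exists. Theorem~\ref{thm:main} states that a compact set of jets of motions lies in the domain of one flat output exactly when it avoids an explicit class of free falls. The joint angles remain among the outputs. The other four outputs depend on the compact set.

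Earlier treatments require nonzero thrust. Welde, Paulos and Kumar \cite{WPK} proved flatness for arbitrary arms with the position included in the state. Tariq and Akhtar \cite{Tariq} recently used end-effector coordinates as outputs, and their decoupling determinant has the factor $T^2$. For the bare multi-rotor, the attitude singularity has been handled by switching between charts \cite{ChangEun,Watterson,Chang}. Welde, Kvalheim and Kumar \cite{WKK} explained that the nontrivial bundle $SO(3)\to\mathbb S^2$ rules out a global flat output of their geometric type, while the bundle is trivial for the two-joint design of \cite{WK}. Reversible thrust has been modeled as a hybrid system, with the sign of the thrust as a discrete variable \cite{Acro}. Kaminski, L\'evine and Ollivier \cite{KLO} call a singularity \emph{apparent} if another flat output removes it, and \emph{intrinsic} otherwise. In their terms, we find all intrinsic singularities of the aerial manipulator, and show that on a compact set avoiding them no switching is needed.

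The necessity half of our theorem is an instance of the linearization test in \cite{KLO,Ollivier}. The main contribution is the converse. We deform the compact set by symmetries of the dynamics, until one scalar variable and its derivatives determine the thrust up to a positive factor and the thrust axis up to a small error. The remaining equations are then linear, and can be eliminated explicitly. The same elimination gives the closed-form outputs of Theorem~\ref{thm:closed}.

Section~\ref{sec:sys} describes the system. Section~\ref{sec:prelim} proves three lemmas on differential operators, and Section~\ref{sec:shear} constructs the symmetries. Section~\ref{sec:flat} states and proves the theorems.

\section{System Description}\label{sec:sys}

\noindent\textbf{Definition:} An \textbf{Aerial Manipulator (AM)} is a system of rigid bodies in uniform gravity $g>0$ with these properties:
\begin{itemize}
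\item The base is driven by three independent body moments and by a thrust $T\in\R$ along a body-fixed axis.
\item The base carries an arm of arbitrary geometry with $k\ge0$ actuated revolute joints.
\item No other external forces act.
\end{itemize}
This contains the class in \cite{Wei}. If the rotors cannot reverse, our results are applied to sets on which $T\ge0$.

Let $R\in SO(3)$ be the base attitude, $\omega$ its body angular velocity, $b=Re_3$ the thrust axis, and $h=Re_1$ the heading. Let $\eta\in\mathbb T^k$ be the joint angles, $m_t$ the total mass, and $c$ the CoM. The kinetic energy is $\frac12m_t|\dot c|^2$ plus a positive definite form $\mathcal M(\eta)$ in $(\omega,\dot\eta)$, and the potential energy is $m_tgc_3$. Hence the dynamics split as \cite{WPK}, \cite[Eq.~(2)]{Tariq}
\begin{align}
x^{(n)}+m_tg\,e_3&=Tb\triangleq F,\label{eq:sys}\\
\mathcal M(\eta)\begin{bmatrix}\dot\omega\\ \ddot\eta\end{bmatrix}+\mathcal C(\eta,\omega,\dot\eta)&=\tau+T\,\Upsilon(\eta).\label{eq:rot}
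\end{align}
Here $\tau\in\R^{3+k}$ collects the moments and joint torques. We treat two models at once. The \emph{momentum model} of \cite{Wei} has $n=1$ and $x=m_t\dot c$. The \emph{position model} has $n=2$ and $x=m_tc$. Equation \eqref{eq:rot} only determines $\tau$, so a motion is a smooth curve $(x,T,R,\eta)$ satisfying \eqref{eq:sys}.

The \emph{jet} of a motion at an instant lists its derivatives of all orders. The jets form a space $\J$ with coordinates $x,\dots,x^{(n-1)}$, $R$, $\eta$, and $T^{(j)},\omega^{(j)},\eta^{(j+1)}$ for $j\ge0$. We give $\J$ the product topology and fix a product metric. A function is \emph{smooth} if it is locally a smooth function of finitely many coordinates, and $D$ is the total time derivative. A \emph{differential function of} a variable is a smooth function of that variable and its derivatives alone. The same terms apply to any control system.

\begin{definition}[Equivalence \cite{FLMR}]
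An equivalence between open subsets of two jet spaces is a bijection that is smooth in both directions and commutes with $D$.
\end{definition}

For a smooth function $f$ and a jet $z$, write
\[
[f]_z=\sum_{j\ge0}D^jf(z)\,t^j/j!\ \in\R[[t]].
\]
The map $f\mapsto[f]_z$ preserves sums and products and turns $D$ into $\partial_t$. We apply it to operators coefficient by coefficient.

\begin{definition}[Degenerate Jet]
A jet $z$ is \emph{tumbling} if $\nu^T[b]_z\ne0$ for every nonzero polynomial $\nu\in\R^3[t]$ of degree less than $n$. It is \emph{degenerate} if $[T]_z=0$ and $z$ is not tumbling.
\end{definition}

Tumbling means that the $3n$ series $t^l[b_i]_z$, $l<n$, are linearly independent over $\R$. A finite minor detects this, so the tumbling jets and the nondegenerate jets form open sets.

\section{Differential Operator Preliminary}\label{sec:prelim}

The first lemma turns a rank condition of Silverman--Meadows type into an operator identity. The use of adjoints for this purpose is due to Gromov \cite{Gromov}; see also \cite{Coron}.

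\begin{lemma}\label{lem:bezout}
Let $v$ be a column of $p$ smooth functions, and let $m\ge1$. On the open set where the series $t^l[v_i]_z$, $l<m$, are linearly independent modulo $t^{r+1}$, there are differential operators $P$ ($p\times p$) and $Q$ ($1\times p$) such that
\begin{equation}\label{eq:bezout}
D^mP-vQ=I.
\end{equation}
Their coefficients are rational in $v$ and its derivatives, and smooth on this set.
\end{lemma}

\begin{proof}
For an indeterminate column $\nu$, Leibniz's rule gives
\[
\big(D^j(v^T\nu)\big)_{0\le j\le r}=W\,(D^l\nu)_{0\le l<m}+ZD^m\nu,
\]
where $Z$ is an operator and $W$ has entries $\binom jlD^{j-l}v_i$. The columns of $W$ list the derivatives at $0$ of the series $t^l[v_i]_z/l!$, so they are independent. Multiplying by the first $p$ rows of $(W^TW)^{-1}W^T$ gives an operator identity $I=Av^T+BD^m$. Its formal adjoint is $I=vA^*+(-1)^mD^mB^*$. Take $P=(-1)^mB^*$ and $Q=-A^*$.
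\end{proof}

We use two cases. For $v=b$ and $m=n$, call the open set $U_r$. These sets increase with $r$, and their union is the set of tumbling jets. For a scalar $v=w$ and $r=s+m-1$, the open set contains all jets with
\begin{equation}\label{eq:order}
(w,Dw,\dots,D^sw)\ne0,
\end{equation}
because the series $t^l[w]_z$ then have distinct orders, all at most $r$.

Part (a) of the next lemma adapts the added-input construction of Quadrat and Robertz \cite{QR}. Part (b) needs no added input. It is an explicit analogue of Stafford's theorem that stably free modules of rank at least two over a Weyl algebra are free \cite{Stafford}.

\begin{lemma}\label{lem:elim}
Let $w$ be a differential function of some free variables, called parameters, restricted to \eqref{eq:order}. In each case below, an equivalence that fixes the parameters replaces the listed scalar unknowns by two free variables.
\begin{itemize}
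\item[(a)] $(X,V,a)$ subject to $D^mX-wV=S$, where $S$ is a differential function of $a$ and the parameters.
\item[(b)] $(x_1,x_2,v_1,v_2)$ subject to $D^nx_j=wv_j$ for $j=1,2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $P,Q$ with $D^mP-wQ=1$, and set
\begin{equation}\label{eq:elim}
Y_1=X+P(a-S),\qquad Y_2=V+Q(a-S).
\end{equation}
Then $D^mY_1-wY_2=a$. This recovers $a$, hence $S$, hence $X$ and $V$. Conversely, for arbitrary $Y_1,Y_2$, the values recovered in this way satisfy $D^mX-wV=a-(a-S)=S$.

(b) Apply (a) to $(x_1,v_1,x_2)$ with $m=n$ and $S=0$. Then $x_2=D^nY_1-wY_2$, so the second equation becomes
\[
D^{2n}Y_1-wv_2=D^n(wY_2).
\]
Apply (a) to $(Y_1,v_2,Y_2)$ with $m=2n$ and $S=D^n(wY_2)$.
\end{proof}

The last lemma says that a generic function solves none of a given family of linear equations, even formally. Its proof follows the classical Baire argument for nowhere analytic functions. The space $C^\infty(\R)$ carries its usual Fr\'echet topology. For a series $\vartheta$, the series $\varphi\circ\vartheta$ is formed from the Taylor series of $\varphi$ at $\vartheta(0)$.

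\begin{lemma}\label{lem:avoid}
Let $\Lambda$ be a metric space that is a countable union of compact sets. For $\lambda\in\Lambda$, let $\vartheta_\lambda,f_\lambda\in\R[[t]]$ with $\vartheta_\lambda'(0)\ne0$, and let $L_\lambda\in\R[[t]][\partial_t]$ be nonzero and of order at most $m$. Assume all their coefficients are continuous in $\lambda$. Then for a dense set of $\varphi\in C^\infty(\R)$,
\begin{equation}\label{eq:avoid}
L_\lambda(\varphi\circ\vartheta_\lambda)\ne f_\lambda\quad\text{for all }\lambda\in\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Write $L_\lambda=\sum a_{ij}t^i\partial_t^j$. For an integer $d\le m$, put
\[
\pi_d(N)=\sum_{j-i=d}a_{ij}\,N(N-1)\cdots(N-j+1).
\]
If $d$ is the largest value of $j-i$ with $a_{ij}\ne0$, then $\pi_d$ is a nonzero polynomial. So $\Lambda$ is a countable union of compact sets, on each of which there are fixed integers $d$ and $N_0>m$ with
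\[
a_{ij}=0\ \ (j-i>d),\qquad|\pi_d(N)|\ge1/N_0\ \ (N\ge N_0).
\]
By Baire's theorem, it suffices to show that \eqref{eq:avoid} is an open and dense condition when $\Lambda$ is one of these sets. Openness follows from compactness.

For $u=\sum u_Nt^N$ and $N\ge N_0$, the coefficient of $t^{N-d}$ in $L_\lambda u$ is $\pi_d(N)u_N$ plus a linear combination of $u_0,\dots,u_{N-1}$. Thus, if $L_\lambda u=f_\lambda$, a bound on $u_0,\dots,u_{N-1}$ gives a bound on $u_N$ that is uniform in $\lambda$.

Fix $\varphi$ and a neighborhood of it. Choose $N\ge N_0$ so that $\varphi_M(s)=\varphi(s)+M^{-N}\sin Ms$ lies in that neighborhood for all large $M$. The coefficients $u_0,\dots,u_N$ of $u=\varphi_M\circ\vartheta_\lambda$ are bounded uniformly in $M\ge1$ and $\lambda$. If $L_\lambda u=f_\lambda$, then $u_{N+1}$ and $u_{N+2}$ obey uniform bounds too. Since $|\vartheta_\lambda'(0)|$ is bounded below, the chain rule then bounds $\varphi_M^{(N+1)}$ and $\varphi_M^{(N+2)}$ at $\vartheta_\lambda(0)$. But one of these has modulus at least $M/\sqrt2-O(1)$. So $\varphi_M$ satisfies \eqref{eq:avoid} for large $M$.
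\end{proof}

\section{System Dynamics under Shear Transformations}\label{sec:shear}

This section constructs equivalences of the AM with itself. They are changes of variables, and none of them alters $\eta$. Moving compact sets by compositions of shears is an idea familiar from Anders\'en--Lempert theory \cite{AL}.

\subsection{Three Families of Shears}

\emph{Spin shears.} Let $\alpha$ be a differential function of $x$. Multiply $R$ on the right by the rotation through $\alpha$ about $e_3$. This fixes $x,T,b$ and sends $\omega_3$ to $\omega_3+D\alpha$. The inverse uses $-\alpha$.

\emph{Tilt shears.} Let $i\in\{1,2\}$, so that $F_i=D^nx_i$, and let $j\in\{1,2,3\}\setminus\{i\}$. Every coefficient of the operator $D^n\circ F_i^{n+1}$ is divisible by $F_i$. Hence
\[
D^n\circ F_i^{n+1}=F_iL,\qquad L=F_i^nD^n+\cdots,
\]
where the coefficients of $L$ are polynomials in $F_i$ and its derivatives. Given a differential function $a$ of $x_i$, put $A=I+(La)e_je_i^T$ and map
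\[
x\mapsto x+F_i^{n+1}a\,e_j,\qquad T\mapsto T|Ab|.
\]
Replace $(b,h)$ by the Gram--Schmidt orthonormalization of $(Ab,Ah)$. Both sides of \eqref{eq:sys} become $AF$. Since $x_i$ is unchanged, the inverse uses $-a$.

\emph{Thrust shears.} Let $\xi\in\R^3$ and $\mu\in\R$ be differential functions of $R$ with $D^n\xi=\mu b$. The map $(x,T)\mapsto(x+\xi,T+\mu)$ preserves \eqref{eq:sys} and fixes $R$, so the inverse uses $(-\xi,-\mu)$. It is an equivalence of the domain of $(\xi,\mu)$ with itself.

To obtain such pairs, start with any differential functions $\xi_0,\mu_0$ of $R$. With $P,Q$ from Lemma~\ref{lem:bezout} on $U_r$, set
\begin{equation}\label{eq:correct}
\rho=\mu_0b-D^n\xi_0,\quad\xi=\xi_0+P\rho,\quad\mu=\mu_0+Q\rho .
\end{equation}
By \eqref{eq:bezout}, $D^n\xi=D^n\xi_0+\rho+bQ\rho=\mu b$. The terms $P\rho$ and $Q\rho$ extend by zero to any open set on which $\rho$ vanishes. In particular, if $\xi_0$ and $\mu_0$ have support in $U_r$, the shear is defined on all of $\J$.

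\subsection{General Position}

A \emph{move} is a finite composition of shears defined on all of $\J$. It acts on $\J\times\J$ diagonally. We say that a compact set $C$ can be \emph{pushed off} a closed set $B$ if there are moves $\Phi$ with $\Phi(C)\cap B=\emptyset$ that are arbitrarily close to the identity on any prescribed compact set.

This property can be checked locally. Suppose each point of $C\cap B$ has an open neighborhood all of whose compact subsets can be pushed off $B$. Write $C$ as a finite union of compact pieces, each lying in one such neighborhood or in the complement of $B$. Treat the pieces in turn. Take each move so small that the treated pieces stay off $B$ and the others stay in their open sets. The composition pushes $C$ off $B$.

\begin{lemma}\label{lem:gp}
Let $C$ be a compact set of nondegenerate jets.
\begin{itemize}
\item[(a)] If $b\ne\pm e_3$ on $C$, then $C$ can be pushed off the set of jets that are not tumbling.
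\item[(b)] $C$ can be pushed off $\{z:[T]_z=0\}$.
\item[(c)] Suppose $x_3(z)\ne x_3(z')$ whenever $z,z'\in C$ and $b(z)=e_3=-b(z')$. Then for each $\delta>0$, the set $C\times C$ can be pushed off
\[
B_\delta=\{[x_3]_z=[x_3]_{z'},\ |b(z)-b(z')|\ge\delta\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We argue locally. Each shear below depends on a function $\varphi\in C^\infty(\R)$, and tends to the identity uniformly on compact sets as $\varphi\to0$. The density in Lemma~\ref{lem:avoid} therefore supplies arbitrarily small moves.

(a) Let $z_0\in C$ not be tumbling, so that $[T]_{z_0}\ne0$. Choose $i\in\{1,2\}$ with $b_i(z_0)\ne0$. Then $D^lF_i(z_0)\ne0$ for some $l\ge0$. Put $\vartheta=D^{n-1+l}x_i$, and let $C'$ be a compact subset of $\{D\vartheta\ne0\}$. On $C'$, the series $[F_i]_z$ is nonzero, and hence so are $[b_i]_z$ and $[L]_z$.

Let $j,j'$ be the other two indices. Apply the tilt shears in these directions with $a=\varphi_j(\vartheta)$ and $a=\varphi_{j'}(\vartheta)$. The new axis is a positive multiple of $b+b_i\sum_{p=j,j'}L\varphi_p(\vartheta)\,e_p$. If the image of $z\in C'$ is not tumbling, some $\nu\ne0$ of degree less than $n$ satisfies
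\[
\nu^T[b]_z+\sum_{p=j,j'}\nu_p[b_iL]_z\big(\varphi_p\circ[\vartheta]_z\big)=0.
\]
Apply Lemma~\ref{lem:avoid} with parameter $(z,\nu)$. First choose $\varphi_j$ to exclude all such relations with $\nu_j\ne0$ and $\nu_{j'}=0$. Then choose $\varphi_{j'}$ to exclude all those with $\nu_{j'}\ne0$. The remaining relations read $\nu_i[b_i]_z=0$, which forces $\nu=0$.

(b) A jet $z_0\in C$ with $[T]_{z_0}=0$ is tumbling, so it lies in some $U_r$. We have $[Q]_{z_0}\ne0$, since $\partial_t^n[P]_{z_0}=I$ is impossible by comparison of orders. Pick an entry $Q_j$ with $[Q_j]_{z_0}\ne0$. Since $[b]_{z_0}$ is not constant, some $\vartheta=D^lb_i$ has $D\vartheta(z_0)\ne0$.

Let $\chi$ be a differential function of $b$ that is supported in $U_r$ and equals $1$ near $z_0$. Use \eqref{eq:correct} with $\xi_0=\chi\varphi(\vartheta)e_j$ and $\mu_0=0$. On a neighborhood of $z_0$ that does not depend on $\varphi$,
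\begin{equation}\label{eq:mu}
\mu=-Q_jD^n\varphi(\vartheta),\qquad[Q_j]_z\ne0,\qquad D\vartheta\ne0 .
\end{equation}
Lemma~\ref{lem:avoid} gives $[T+\mu]_z\ne0$ on any compact subset of this neighborhood.

(c) In each pair of $(C\times C)\cap B_\delta$, one jet has $b\ne\pm e_3$. By symmetry, it suffices to push off $B_\delta$ a compact set of pairs with $z$ nondegenerate, $b(z)\ne\pm e_3$, and $b(z)\ne b(z')$. By (a), we may assume in addition that each $z$ is tumbling.

Localize again at a pair $(z_0,z_0')$. The construction of \eqref{eq:mu} used only that $z_0$ is tumbling. Repeat it with $\chi$ vanishing near $z_0'$, which is possible because $b(z_0)\ne b(z_0')$. For nearby pairs, the shear fixes $z'$, and $[b_3]_z\ne0$ because $z$ is tumbling. On any compact set of these pairs, Lemma~\ref{lem:avoid} gives
\[
[F_3]_z+[b_3]_z[\mu]_z\ne[F_3]_{z'} .
\]
By \eqref{eq:sys}, the two image jets have different series $[x_3]$.
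\end{proof}

\section{Differential Flatness}\label{sec:flat}

The \emph{trivial system} on a manifold $Y$ has all smooth curves in $Y$ as its motions.

\begin{definition}[Flat Output]
A smooth map $\sigma:U\to Y$ on an open set $U\subset\J$ is a flat output if $(\sigma,D\sigma,D^2\sigma,\dots)$ is an equivalence of $U$ with an open set of jets of the trivial system on $Y$. The AM is flat at a jet if it has a flat output on a neighborhood of that jet.
\end{definition}

Thus $\sigma$ does not depend explicitly on time, its components are differentially independent, and a single map recovers all states and inputs throughout $U$.

\subsection{Main Theorem and Proof}

\begin{theorem}\label{thm:main}
Consider an AM with $k\ge0$ joints, in the momentum model or the position model. For a compact set $K\subset\J$, the following are equivalent.
\begin{itemize}
\item[(i)] $K$ contains no degenerate jet.
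\item[(ii)] The AM is flat at every jet of $K$.
\item[(iii)] On a neighborhood of $K$ there is a single flat output $\sigma=(y,\eta)$, where $y\in\R^4$ is a differential function of $(x,T,R)$.
\end{itemize}
In particular, the intrinsic singularities are exactly the degenerate jets.
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii).

\smallskip
\noindent\textbf{(ii) implies (i).} Suppose $\sigma$ is a flat output near a degenerate jet $z$, and take local coordinates on $Y$. Every smooth function $f$ near $z$ is a function of finitely many derivatives of $\sigma$. Define the row of operators
\[
\ell_f=\sum_j\big[\partial f/\partial\sigma^{(j)}\big]_z\,\partial_t^j .
\]
The chain rule gives $\ell_{Df}=\partial_t\ell_f$. Since $[T]_z=0$, equation \eqref{eq:sys} gives $\partial_t^n\ell_x=[b]_z\ell_T$. Choose $\nu\ne0$ of degree less than $n$ with $\nu^T[b]_z=0$. Then $\nu^T\partial_t^n\ell_x=0$. This can be written $\partial_t\circ H=0$, where
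\[
H=\nu^T\ell_x\ \ (n=1),\qquad H=\nu^T\ell_{Dx}-\dot\nu^T\ell_x\ \ (n=2).
\]
Comparing leading coefficients shows $H=0$. At $t=0$, this is a nontrivial linear relation among the differentials of $x,\dots,x^{(n-1)}$ at $z$. These are independent coordinates on $\J$, a contradiction.

\smallskip
\noindent\textbf{(i) implies (iii).} A flat output composed with an equivalence is a flat output. We may therefore replace $K$ by its image under any shear defined near $K$, and we keep the name $K$. It remains nondegenerate throughout. For small moves this follows from openness. The other shears used below fix $b$, and change $[T]_z$ only at tumbling jets.

\smallskip
\emph{Step 1: preparing the jets with horizontal thrust axis.} Write $K_e=K\cap\{b_3=0\}$. Apply Lemma~\ref{lem:gp}(a) to $K\cap\{|b_3|\le\frac12\}$, with a move so small that the rest of $K$ stays off $\{b_3=0\}$. Now all jets of $K_e$ are tumbling. By compactness, there are $r$ and $\epsilon\in(0,1)$ with
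\begin{equation}\label{eq:band}
K\cap\{|b_3|\le\epsilon\}\subset U_r .
\end{equation}
Let $\vartheta=D^{n-1}x_3$. On $K_e$ we have $D\vartheta=-m_tg$, so for large $\kappa$,
\[
D^2e^{\kappa\vartheta}=e^{\kappa\vartheta}\big(\kappa^2m_t^2g^2+\kappa D^2\vartheta\big)>0\quad\text{on }K_e.
\]
Apply the spin shear whose angle is a large multiple of $e^{\kappa\vartheta}$. This preserves \eqref{eq:band} and gives
\begin{equation}\label{eq:clock}
D\omega_3>0\quad\text{on }K_e .
\end{equation}
Thrust shears fix $R$, so they preserve \eqref{eq:band} and \eqref{eq:clock}.

\smallskip
\emph{Step 2: separating upright from inverted flight.} Let $\chi_0$ be a smooth function equal to $0$ on $(-\infty,-\epsilon]$ and to $1$ on $[\epsilon,\infty)$. Use \eqref{eq:correct} with $\mu_0=0$ and $\xi_0=M\chi_0(b_3)e_3$, where $M>2\max_K|x_3|$. Here $\rho$ vanishes on $\{|b_3|>\epsilon\}$. So the shear is defined on $U_r\cup\{|b_3|>\epsilon\}$, which contains $K$. It adds $M$ to $x_3$ where $b_3>\epsilon$, and is the identity where $b_3<-\epsilon$. Afterwards, $K$ satisfies the hypothesis of Lemma~\ref{lem:gp}(c).

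\smallskip
\emph{Step 3: making the thrust positive on $K_e$.} Work on the neighborhood $U'=U_r\cap\{D\omega_3>0,\ |b_3|<1\}$ of $K_e$. Put $E=e^{\kappa\omega_3}$, with a new parameter $\kappa$. Let $\mathcal E_N$ consist of the expressions $\kappa^{-N}Ef$, where $f$ is a polynomial in $1/\kappa$ whose coefficients are differential functions of $R$ on $U'$. Then $D\mathcal E_N\subset\mathcal E_{N-1}$, and
\[
G-D^n\big((\kappa D\omega_3)^{-n}G\big)\in\mathcal E_{N+1}\quad\text{for }G\in\mathcal E_N .
\]
Start from $G=Eb$ and iterate. This yields $\zeta$ with $Eb-D^n\zeta\in\mathcal E_N$, where $N$ exceeds the order of $Q$.

Let $\chi_1$ be a differential function of $R$ that is supported in $U'$ and equals $1$ near $K_e$. Use \eqref{eq:correct} with $\xi_0=\chi_1\zeta$ and $\mu_0=\chi_1E$. Near $K_e$ we have $Q\rho\in\mathcal E_1$, so $\mu=E(1+O(1/\kappa))$ uniformly on $K_e$. Fix $\kappa$ so that $\mu>0$ on $K_e$, and apply the shear given by a large multiple of $(\xi,\mu)$. Now $T>0$ on $K_e$. This shear is the identity where $b=\pm e_3$, so the conclusion of Step 2 persists.

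\smallskip
\emph{Step 4: reading the thrust axis from $x_3$.} By Step 3 and compactness, there is $\delta\in(0,\frac14)$ such that each jet of $K$ satisfies
\begin{equation}\label{eq:either}
T>0\quad\text{or}\quad|b_3|>4\delta .
\end{equation}
Apply Lemma~\ref{lem:gp}(c), and then Lemma~\ref{lem:gp}(b). Small moves keep a compact set disjoint from a closed set. So we may assume simultaneously that \eqref{eq:either} holds, that $K\times K$ misses $B_\delta$, and that $[T]_z\ne0$ on $K$.

Put $\Pi_l=(x_3,\dots,D^lx_3)$. The pairs in $K\times K$ with $|b(z)-b(z')|\ge\delta$ form a compact set. It is covered by the increasing open sets $\{|\Pi_l(z)-\Pi_l(z')|>1/l\}$. Hence, for some $l$ and all $z,z'\in K$,
\[
|\Pi_l(z)-\Pi_l(z')|\le1/l\ \Longrightarrow\ |b(z)-b(z')|<\delta .
\]
Cover $\Pi_l(K)$ by finitely many open balls of radius $1/l$ with centers $\Pi_l(z_j)$, $z_j\in K$. Take smooth functions $\varrho_j\ge0$, supported in these balls, with sum $1$ on $\Pi_l(K)$. Then
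\[
\beta=\sum_j(\varrho_j\circ\Pi_l)\,b(z_j)
\]
is a differential function of $x_3$ alone, and $|\beta-b|<\delta$ on $K$. Let $\Omega\supset K$ be the open set defined by this inequality and \eqref{eq:either}. Its definition involves only $(x,T,b)$.

\smallskip
\emph{Step 5: eliminating the translational dynamics.} Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-2\delta,2\delta]$, and zero outside $(-3\delta,3\delta)$. Writing $\chi$ for $\chi(\beta_3)$, define
\[
w=\chi+(1-\chi)\beta_3F_3,\qquad\lambda=\frac{\chi}{T}+(1-\chi)\beta_3b_3 .
\]
By \eqref{eq:sys}, $w$ is a differential function of $x_3$. On $\Omega$, the inequality $|\beta_3|\le3\delta$ implies $T>0$, and $|\beta_3|\ge2\delta$ implies $\beta_3b_3>0$. So $\lambda$ is smooth and positive on $\Omega$, with $\chi/T$ extended by zero. Moreover $w=\lambda T$. Put $v=b/\lambda$, so that $F=wv$.

Every jet of $\Omega$ has $w\ne0$ or $|\beta_3|>3\delta$, and
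\begin{equation}\label{eq:v3}
v_3=\begin{cases}F_3/w&\text{if }w\ne0,\\ 1/\beta_3&\text{if }|\beta_3|>3\delta.\end{cases}
\end{equation}
The two formulas agree on their overlap in the jet space of $x_3$. They define $v_3$ as a differential function of $x_3$, and $wv_3=F_3$ holds identically. What remains of \eqref{eq:sys} is
\begin{equation}\label{eq:linear}
D^nx_1=wv_1,\qquad D^nx_2=wv_2 .
\end{equation}

We check that $(x,T,b)\mapsto(x,v_1,v_2)$ is an equivalence from $\Omega$ onto an open set of jets of \eqref{eq:linear}. Given a jet of \eqref{eq:linear}, define $v_3$ by \eqref{eq:v3}, and set $b=v/|v|$ and $T=w|v|$. The result satisfies \eqref{eq:sys}. These formulas are defined, with result in $\Omega$, on an open set, and they undo the forward map. In the other order, the forward map returns a positive multiple $v'$ of $v$ with $wv'=wv$ and $v_3'=v_3$. Since $w\ne0$ or $v_3\ne0$, we get $v'=v$.

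On $K$ we have $[w]_z=[\lambda]_z[T]_z\ne0$. By compactness, \eqref{eq:order} holds on $K$ for some $s$, and we shrink $\Omega$ accordingly. Lemma~\ref{lem:elim}(b), with parameter $x_3$, replaces \eqref{eq:linear} by two free variables $q_1,q_2$. Thus $(q_1,q_2,x_3)$ is a flat output on $\Omega$ for the subsystem $(x,T,b)$.

\smallskip
\emph{Step 6: including the heading.} The heading $h$ is an arbitrary unit vector perpendicular to $b$. We use the fact that $T\mathbb S^2\oplus\R$ is a trivial bundle. Put $\tilde b=\beta/|\beta|$, so that $\tilde b^Tb>0$ on $\Omega$. Let $\Gamma$ be the shortest rotation taking $b$ to $\tilde b$, which is smooth in these two vectors. Define
\[
u=e^{q_1}\Gamma h+q_2\tilde b\in\R^3,\qquad y=(u,x_3).
\]
The jet of $x_3$ gives $\tilde b$. Then
\[
q_2=\tilde b^Tu,\qquad q_1=\log|u-q_2\tilde b| .
\]
Step 5 now gives $x,T,b$, hence $\Gamma$, and finally $h=e^{-q_1}\Gamma^T(u-q_2\tilde b)$. These formulas are defined, with result in $\Omega$, on an open set of jets of $y$. For every jet in that set, they produce a unit vector $h\perp b$ and reproduce $y$. The joint angles are unconstrained, and \eqref{eq:rot} gives $\tau$. Hence $(y,\eta)$ is a flat output on $\Omega$.
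\end{proof}

\subsection{Equivalence to a Trivial System in Closed Form}

When the thrust vanishes only to bounded order, the elimination can be applied directly in two cases.

\begin{theorem}\label{thm:closed}
Fix $s\ge0$ and let $\mathcal V_s=\{(T,\dots,T^{(s)})\ne0\}$. In either model, Lemma~\ref{lem:elim} yields a closed-form flat output
\begin{itemize}
\item[(a)] on all of $\mathcal V_s\cap\{b_3>0\}$, for every $k\ge0$, with $x_3$, the yaw angle $\psi\in\mathbb S^1$, and $\eta$ among its components;
\item[(b)] on all of $\mathcal V_s$, if $k\ge2$ and $\eta_1,\eta_2$ are taken as real variables, as for joints of limited range.
\end{itemize}
\end{theorem}

\begin{proof}
(a) On $\{b_3>0\}$, the yaw angle and the ratios $v_j=b_j/b_3$, $j=1,2$, parametrize $R$. Put $w=F_3=b_3T$. It is a differential function of $x_3$ and vanishes to the same order as $T$. The dynamics become \eqref{eq:linear}, with $x_3,\psi,\eta$ free and $T=w/b_3$. Apply Lemma~\ref{lem:elim}(b).

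(b) Put $u=e^{\eta_1}h+\eta_2b$. This replaces $(R,\eta_1,\eta_2)$ diffeomorphically by $(b,u)$ with $u\times b\ne0$. Next, put $w=e^{-u_1}T$ and $v=e^{u_1}b$. This replaces $(T,b,u_1)$ by $(w,v)$ with $v\ne0$. The dynamics become
\[
D^nx_i-wv_i=-m_tg\,e_i^Te_3,\qquad i=1,2,3 .
\]
Take $w$ as the parameter and set $a_0=u_2$. For $i=1,2,3$ in turn, Lemma~\ref{lem:elim}(a) replaces $(x_i,v_i,a_{i-1})$ by free variables $(y_i,a_i)$. The restrictions on $u$, $v$, and the joint ranges are open. So $(y_1,y_2,y_3,a_3,w,u_3,\eta_3,\dots,\eta_k)$ is a flat output.
\end{proof}

For example, part (b) with $n=s=1$ needs only
\[
Pa=\frac{w\dot w\,a}{w^2+\dot w^2},\qquad Qa=D\Big(\frac{\dot w\,a}{w^2+\dot w^2}\Big)-\frac{w\,a}{w^2+\dot w^2}.
\]

\subsection{Results Discussion}

A typical set $K$ for Theorem~\ref{thm:main} is obtained by bounding each real coordinate of $\J$ and requiring
\[
\sum_{j\le r}\big(T^{(j)}\big)^2+\det(W^TW)\ge\epsilon>0,
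\]
where $W$ is the matrix of Lemma~\ref{lem:bezout} for $v=b$ and $m=n$. The bounds, $r$, and $\epsilon$ are arbitrary, and the attitude is unrestricted. Only finitely many of the bounds are actually used. Indeed, a neighborhood of a compact set contains every jet that agrees with one of its points in sufficiently many coordinates.

Free fall is not by itself an obstruction. With $T\equiv0$, the coning motion $b\parallel(\cos t,\sin t,1)$ is tumbling in both models. One flat output therefore covers a finite stretch of it, together with upright and inverted hover. By contrast, no flat output exists along a free fall whose thrust axis stays in a fixed plane through the origin. The two models also have different singular sets. A free fall with $b\parallel(1,t,t^2)$ is tumbling in the momentum model, but degenerate in the position model, as $\nu=(t,-1,0)$ shows.

The CoM outputs of \cite{Wei,WPK} have to be given up at zero thrust. There $d(x^{(n)})=b\,dT$ has rank one, so the three components of $x$ cannot all belong to a flat output. Our result is also consistent with the obstruction in \cite{WKK}, which concerns equivariant functions of the configuration. The output in Step 6 depends on derivatives. It mixes the heading with two translational variables and reads the approximate thrust axis from the third, in the spirit of Takens' reconstruction from one generic signal \cite{Takens}.

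\section{Conclusion}

An aerial manipulator is flat exactly at its nondegenerate jets, and each compact set of such jets is covered by one flat output that retains the joint angles. Closed-form outputs pass through thrust zeros of bounded order, at upright attitudes for any arm, and at all attitudes when two joint angles are real-valued.

The proof of Theorem~\ref{thm:main} uses generic functions and large constants, and it gives no estimate of the order or the numerical conditioning of the output. Such estimates would be needed for controller design. We also leave open whether one flat output can cover the whole noncompact set of nondegenerate jets.

\end{document}
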